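# Tracking Temporally Weighted Objectives: A Water-Filling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that learn from streaming data often track the minimizer of a temporally weighted average of past losses, using a few gradient evaluations per sample. Existing guarantees for this problem bound the error of particular algorithms by the drift of the minimizer. We characterize the best error that any first-order algorithm can attain. For quadratic losses of constant curvature and every summable weighting kernel, the minimax root-mean-square error is given, up to one logarithmic factor, by reverse water-filling on the frequency response of the kernel. Each gradient evaluation supplies a rate of $\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, where $\kappa$ is the condition number. The lower bound covers randomized algorithms with access to future samples, and a causal linear method attains the upper bound. It follows that every non-increasing kernel of mean age $\tau$ has error at least of order $1/\tau$, while the best kernel of the same mean age has error $e^{-\Theta(\sqrt\tau)}$. For general losses whose gradients have $s$ bounded derivatives, the best attainable order is $\tau^{-s}$. These orders also hold for peer-to-peer methods on every fixed connected network, with no bias floor.

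## I. Introduction

Agents that learn from a data stream must decide how much old samples still count. Their objective then changes with every arrival, and only a few iterations fit between two arrivals. The relevant performance measure is the *tracking error*, the distance from the current iterate to the current minimizer.

Ul Abrar, Michelusi, and Larsson [1] model this objective as a weighted average of past losses, with weights generated by a kernel over sample ages. For decentralized gradient descent (DGD) and diffusion, they obtain error floors of order $1-\gamma$ under a discount factor $\gamma$ and of order $1/m$ under a window of length $m$, plus a network bias. The kernel enters their analysis through the drift that it permits in one time step.

Drift does not distinguish predictable motion from unpredictable motion. Temporal weighting filters the data, so much of the minimizer's motion can be predicted even when the samples are adversarial. This raises the following question: *Given a kernel and a gradient budget, how small can the tracking error be, and which kernel makes it smallest?*

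For losses of constant curvature, one equation answers the first part. Let $H$ be the transfer function of the normalized kernel, and let $E$ gradient evaluations be available per step. Up to a logarithmic factor, the minimax error relative to the size of the data is the number $\varepsilon$ that solves

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\ln_+\frac{|H(e^{\mathrm i\omega})|}{\varepsilon}\,d\omega
=E\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{1}
$$

The left side is the reverse water-filling rate of a Gaussian source [2], although our problem involves neither noise nor quantization. We use this law to find the best possible dependence on the memory of the kernel. We then determine how much of the gain survives when the curvature varies.

### A. Related Work

When the minimizer moves by at most $\sigma$ per step, Madden, Becker, and Dall'Anese [3] show that the optimal error of linear-span methods with one gradient per step is of order $\sqrt\kappa\,\sigma$ for large $\kappa$. Prediction-correction methods do better on smooth trajectories [4]. In particular, extrapolation attains order $p$ when the trajectory has $p$ bounded derivatives and the correction contracts by a factor below $1/(2^p-1)$ [5]. We assume no temporal regularity of the data, and our prediction scheme works with any contraction factor below one.

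Control-theoretic methods treat quadratics with a fixed Hessian and a modeled linear term. An internal model gives exact asymptotic tracking [6], at convergence rates limited by the results of [7]. The model closest to ours is that of Casti and Zampieri [8], where the minimizer is filtered white noise. They design Kalman-type and robust $H_\infty$ methods, without characterizing the minimax error. To our knowledge, no such characterization was available for general kernels.

Several of our tools are classical. The change of variables in our predictor is a form of the conformal map used for gain-margin optimization [9], which was applied to the heavy-ball method in [10]. Combining a prediction loop with an output filter follows predictive source coding [11]. Randomized matrix-vector lower bounds for a single linear system are proved in [12], [13]. Our converse needs a bound for many correlated systems, with the exact contribution of each product. Rate-distortion theory has also been used for optimization under bit constraints [14], whereas our gradients are exact.

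### B. Contributions and Organization

- We prove the law (1) for every summable kernel (Theorem 1). For non-increasing kernels it yields a closed form that is tight up to absolute constants (Corollary 1).
- We show that the best error at mean age $\tau$ is $e^{-\Theta(\sqrt\tau)}$, and that repeated exponential discounting attains it (Theorem 2).
- We bound the error of peer-to-peer methods on both sides by water levels (Theorem 3).
- For gradients with $s$ bounded derivatives, we show that the optimal order over all kernels and algorithms is $\tau^{-s}$ (Theorem 4).

Section II gives the model, and Section III defines the water level. Section IV describes the algorithms and the metric. Section V states the guarantees, and Section VI concludes. Proofs are in the Appendix.

### C. Notation

We write $\ln_+x=\max\{\ln x,0\}$, and $\|\cdot\|$ for the Euclidean or induced operator norm. For a sequence $(x_t)_{t\ge1}$, let $\|x\|_T^2=T^{-1}\sum_{t\le T}\|x_t\|^2$.

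A *filter* is a real power series $K(z)=\sum_{k\ge0}K_kz^k$, acting by $(Kx)_t=\sum_{k<t}K_kx_{t-k}$. If it is bounded in the open unit disc, with supremum $\|K\|_\infty$, then Parseval's identity and causality give

$$
\|Kx\|_T\le\|K\|_\infty\|x\|_T\qquad\text{for all }T. \tag{2}
$$

## II. System Model and Problem Formulation

There are $N$ agents, connected by a symmetric mixing matrix $M$ with $M\mathbf 1=\mathbf 1$ and eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. At time $t\ge1$, agent $n$ receives a loss $\ell_{n,t}$ on $\mathbb R^d$. With $F_t=N^{-1}\sum_n\ell_{n,t}$ and probability weights $a_i(t)$, the target is

$$
w_t^*=\arg\min_w\overline F_t(w),\qquad \overline F_t=\sum_{i=1}^ta_i(t)F_i .
$$

We keep the standing assumptions of [1].

**Assumption 1.** Each $\ell_{n,t}$ is $\mu$-strongly convex and $L$-smooth, and its minimizer has norm at most $C$. We take $\kappa=L/\mu>1$.

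Within this assumption, we consider two classes of streams.

- *Constant curvature, $\mathcal Q$.* Each $\ell_{n,t}$ is quadratic, with a Hessian $A_n$ that does not depend on $t$. The minimizer $c_t$ of $F_t$ also satisfies $\|c_t\|\le C$. Least squares with fixed sensing matrices and streaming measurements is an example. Writing $A=N^{-1}\sum_nA_n$, we have $w_t^*=\sum_ia_i(t)c_i$ and $\nabla\overline F_t(w)=A(w-w_t^*)$.
- *Smoothness of order $s\ge1$, $\mathcal S_s$.* Each loss is $s+1$ times continuously differentiable. Its derivatives of orders $3,\dots,s+1$ are bounded by a fixed constant $L_*>0$.

Thus $\mathcal Q\subset\mathcal S_s$, and $\mathcal S_1$ consists of the twice continuously differentiable streams allowed in [1].

## III. Temporal Weights and Their Water Level

### A. Kernel-induced weights

A *kernel* is a probability sequence $(h_k)_{k\ge0}$ with $h_0>0$. Its weights, transfer function, and mean age are

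$$
a_i(t)=\frac{h_{t-i}}{\sigma_t},\quad \sigma_t=\sum_{k<t}h_k,\qquad H(z)=\sum_kh_kz^k,\qquad \tau=\sum_kkh_k .
$$

These are the summable stationary kernels of [1], normalized. The discounted and both windowed rules are non-increasing examples. The mean age measures how slowly the objective responds to a change in the data.

We also use the *$r$-stage cascade*, which applies exponential discounting $r$ times, as in multiple exponential smoothing [15]:

$$
H(z)=\Big(\frac{1-\gamma}{1-\gamma z}\Big)^r,\qquad \tau=\frac{r\gamma}{1-\gamma}.
$$

### B. The water level

As $\varepsilon$ ranges over $(0,1]$, the left side of (1) decreases continuously and strictly from $\infty$ to $0$. For $R>0$, the *water level* $\varepsilon_h(R)$ is the value of $\varepsilon$ at which it equals $R$.

We say that a filter $S$ has *rate $R$* if $\|S\|_\infty\le1$ and $S(0)=e^{-R}$. For $\theta\in(0,1)$, put

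$$
R_\theta=\ln\big(\theta+(1-\theta)e^R\big),\qquad\text{so that}\quad (1-\theta)R\le R_\theta\le R .
$$

**Lemma 1.** For every kernel and every $R>0$:

(a) $\varepsilon_h(R)$ is the minimum of $\|SH\|_\infty$ over filters $S$ of rate $R$.

(b) $\varepsilon_h(R)\ge H(b)\exp\big(-R\frac{1+b}{1-b}\big)$ for $0\le b<1$.

(c) $\varepsilon_h(\theta R)\le\varepsilon_h(R)^\theta$ for $0<\theta\le1$.

These properties give the following estimates.

**Proposition 1.** Let $R>0$.

(a) Every kernel of mean age at most $\tau$ has $\varepsilon_h(R)\ge e^{-R-\sqrt{8\tau R}}$.

(b) The $r$-stage cascade of mean age $\tau$ has
$$e^{-R}\Big(\frac r{r+\tau}\Big)^r\le\varepsilon_h(R)\le\Big(\frac{r^2}{\tau R}\Big)^r.$$

(c) If $h$ is non-increasing and $X=\sum_kh_ke^{-R(k+1)}$, then
$$e^{-2}X\le\varepsilon_h(R)\le\varepsilon_h(R_{1/2})\le8X,\qquad X\ge\frac{e^{-R}}{1+(2\tau+1)R}.$$

## IV. Algorithms and Performance Metrics

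We consider two ways of spending a budget of $E\ge1$ iterations per time step.

- In the *synchronized model*, an evaluation returns $\sum_ip_i\nabla F_i(w)$. The algorithm chooses the point $w$ and real weights $p_i$ on the samples received so far. Thus the agents evaluate at a common point and average exactly.
- In the *peer-to-peer model*, each agent makes $E$ such evaluations of its own losses, at its own points, and the network performs $E$ mixing steps. This is the budget of [1].

Other computation is free. Algorithms may be adaptive and randomized, and they know the kernel and the problem constants. Our methods only evaluate gradients of the current objective.

For a class $\mathcal F$ of streams, the minimax error in the synchronized model is

$$
\mathcal E(h,\mathcal F)=\limsup_{T\to\infty}\ \inf_{\text{algorithms}}\ \sup_{d,\ \text{streams in }\mathcal F}\big(\mathbb E\|w-w^*\|_T^2\big)^{1/2}.
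$$

We define $\mathcal E_{\rm p2p}$ in the same way, averaging the squared error over agents. Streams are fixed in advance. The supremum over $d$ is the usual large-scale convention, and it is needed here because a constant Hessian can be learned from $d+1$ evaluations.

From now on, let

$$
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad R=E\ln\frac1\rho,\qquad \beta=\tanh\frac R2 .
$$

*Synchronized method for $\mathcal Q$.* With $\mathsf T_E$ the Chebyshev polynomial of degree $E$, set

$$
B=\frac1{1+\cosh R}\Big[(\cosh R)I-\mathsf T_E\Big(\frac{(L+\mu)I-2A}{L-\mu}\Big)\Big].
$$

The spectrum of $B$ lies in $[\beta^2,1]$. Since $\mathsf T_E(\frac{L+\mu}{L-\mu})=\cosh R$, the matrix $B$ is a polynomial in $A$ of degree $E$ with no constant term.

Choose $\theta\in(0,1)$ and a filter $S$ of rate $R_\theta$, and define

$$
W=\theta+(1-\theta)\frac{1+S}{1-S},\qquad \Pi=\frac{1-\beta^2W^2}{1-\beta^2},\qquad \Gamma=\frac{4W}{(1+W)^2}.
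$$

The method predicts, corrects, and filters its output:

$$
x_t=(\Pi y)_t,\qquad y_t=x_t-B(x_t-\sigma_tw_t^*),\qquad w_t=(\Gamma y)_t/\sigma_t. \tag{3}
$$

The choice of $R_\theta$ gives $W(0)=1/\beta$. Hence $\Pi(0)=0$, and $x_t$ depends only on earlier iterates. The correction costs $E$ evaluations. The first gives $A(x_t-\sigma_tw_t^*)=\sigma_t\nabla\overline F_t(x_t/\sigma_t)$, and each further product with $A$ is a difference between a new gradient and the first one.

*Peer-to-peer method.* Let $\overline f_t(\mathsf w)=\sum_{i,n}a_i(t)\ell_{n,i}(w_n)$ for a stacked vector $\mathsf w=(w_1,\dots,w_N)$. Put $P=\frac12(I+M\otimes I_d)$ and $\eta=2/(L+\mu)$. One iteration of exact diffusion [16], [17] acts on pairs $(\mathsf w,\nu)$ with $\sum_n\nu_n=0$ by

$$
\psi=\mathsf w-\eta\nabla\overline f_t(\mathsf w),\qquad \mathsf w^+=P(\psi-\nu),\qquad \nu^+=\psi-\mathsf w^+. \tag{4}
$$

Let $\Phi_t$ denote $E$ such iterations. Given a filter $S$ with $\|S\|_\infty\le1$ and $S(0)=a\in(0,1)$, we start them from a predicted state:

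$$
y_t=\Phi_t\big((\widetilde\Pi y)_t\big),\qquad \widetilde\Pi=\frac{a-S}{a(1-aS)}. \tag{5}
$$

Again $\widetilde\Pi(0)=0$. Each agent applies this scalar filter to its own past states, so prediction needs no communication.

## V. Tracking Error Analysis

### A. The water-filling law

**Theorem 1.** For every kernel and every $\theta\in(0,1)$,

$$
\varepsilon_h(R)\ \le\ \frac{\mathcal E(h,\mathcal Q)}C\ \le\ \Big(1+\frac4\theta\Big)\varepsilon_h(R_\theta). \tag{6}
$$

In particular, with $\varepsilon=\varepsilon_h(R)$,

$$
\varepsilon\ \le\ \frac{\mathcal E(h,\mathcal Q)}C\ \le\ e\Big(5+4\ln\frac1\varepsilon\Big)\varepsilon. \tag{7}
$$

Method (3) achieves the upper bounds. The lower bound holds even if the algorithm can query all $T$ samples from the start and spends all $ET$ evaluations before producing any output.

The converse shows that one evaluation shrinks a certain volume of unresolved error by at most the factor $\rho$. Suppressing a frequency to the level $\varepsilon$ requires shrinking it by $\varepsilon/|H|$. Adding logarithms over frequencies gives (1).

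**Remark 1.** The water level depends only on the distribution of $|H|$ over frequency, so it is unchanged when $H(z)$ is replaced by $H(z^2)$. For the latter kernel, the data $c_t=(-1)^tc$ move the minimizer by $2\|c\|$ at every step. Drift bounds then give no benefit from a long memory, yet the bounds (6) are the same for both kernels.

Taking $\theta=1/2$ and using Proposition 1(c) gives a closed form.

**Corollary 1.** For every non-increasing kernel,

$$
e^{-2}\sum_kh_k\rho^{E(k+1)}\le\frac{\mathcal E(h,\mathcal Q)}C\le72\sum_kh_k\rho^{E(k+1)}.
$$

The sum equals $\frac{(1-\gamma)\rho^E}{1-\gamma\rho^E}$ for discounting and $\frac{\rho^E(1-\rho^{Em})}{m(1-\rho^E)}$ for a uniform window. For fixed $R$, Proposition 1(c) also shows that no non-increasing kernel improves on the order $1/\tau$.

### B. The best kernel of a given mean age

Giving the newest samples small weights changes this order entirely.

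**Theorem 2.** For every $\tau>0$, with the infimum over kernels of mean age at most $\tau$,

$$
e^{-R-\sqrt{8\tau R}}\ \le\ \inf_h\frac{\mathcal E(h,\mathcal Q)}C\ \le\ 67\,e^{-\frac12\sqrt{\tau R}}.
$$

If $r=\lfloor\sqrt{\tau R/2}/e\rfloor\ge1$, the $r$-stage cascade achieves the upper bound, with rational filters of degree $O(r)$ in (3).

**Remark 2.** The gain does not require concentrating the weights on a few samples. Convolving the cascade with a discount kernel of mean age $\tau$ doubles its mean age and does not increase $|H|$. It makes every $h_k$ at most $1/(1+\tau)$. The proof also shows that the cascade has $\limsup_t\|w_t-w_t^*\|=e^{-\Omega(\sqrt\tau)}$ for fixed $R$, so the gain holds for the asymptotic tracking error used in [1].

### C. Peer-to-peer guarantees

The next bound replaces the fixed-point drift in the contraction argument of [1] by a filtered fixed-point trajectory. It needs no assumption on curvature.

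**Proposition 2.** Let $\Phi_t$ be $\alpha$-contractions of a Hilbert space, with fixed points $\widetilde y_t$. If $\alpha<a<1$, then (5) satisfies

$$
\|y-\widetilde y\|_T\le\frac{\alpha(1+a)}{a-\alpha}\,\|S\widetilde y\|_T\qquad\text{for all }T.
$$

This applies to DGD and diffusion by [1, Lemma 1]. We use (4) because its fixed point has no bias.

**Theorem 3.** Let $\alpha=\max\big\{\frac{\kappa-1}{\kappa+1},\sqrt{(1+\lambda_2)/2}\big\}^E$. There is a constant $K$, independent of the kernel, such that

$$
C\,\varepsilon_h(NR)\le\mathcal E_{\rm p2p}(h,\mathcal Q)\le K\,\varepsilon_h\big(\tfrac12\ln\tfrac1\alpha\big).
$$

Consequently, on every fixed network, the best error at mean age $\tau$ is $e^{-\Theta(\sqrt\tau)}$ as $\tau\to\infty$.

### D. Losses of varying curvature

For general losses, the minimizer depends nonlinearly on the weights. This creates high frequencies that no kernel can remove.

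**Theorem 4.** Fix $s,\mu,L,L_*,C,E$ and the network. The following statements hold for both $\mathcal E$ and $\mathcal E_{\rm p2p}$ on the class $\mathcal S_s$.

(a) There is $c>0$ such that, for all $\tau\ge1$, every kernel of mean age at most $\tau$ has error at least $c\,\tau^{-s}$.

(b) For fixed $r$, the $r$-stage cascade has error $\Theta(\tau^{-\min\{r,s\}})$ as $\tau\to\infty$.

The case $s=1$ shows that, under the assumptions of [1] alone, no choice of kernel and algorithm improves on the order $1/\tau$. Each further bounded derivative gains exactly one power of $\tau$, provided that the kernel is changed accordingly.

## VI. Conclusion

For constant curvature, the difficulty of tracking a temporally weighted objective is determined by the spectrum of its kernel through (1). Discounted and windowed weights have errors of order $1/\tau$. Cascaded discounting attains the optimal order $e^{-\Theta(\sqrt\tau)}$ for constant curvature and $\tau^{-s}$ for losses of smoothness $s$.

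We have not determined whether the logarithm in (7) is needed for some kernels. In the peer-to-peer model, the two rates in Theorem 3 differ, and the exact dependence on the network remains open.

## Appendix

### Proof of Lemma 1

Let $\varepsilon=\varepsilon_h(R)$, and take the outer function [18, Ch. II]

$$
S(z)=\exp\Big(-\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{\mathrm i\omega}+z}{e^{\mathrm i\omega}-z}\,\ln_+\frac{|H(e^{\mathrm i\omega})|}\varepsilon\,d\omega\Big).
$$

Its coefficients are real because $|H(e^{\mathrm i\omega})|$ is even. It has rate $R$ and boundary modulus $\min\{1,\varepsilon/|H|\}$, so $\|SH\|_\infty\le\varepsilon$.

Conversely, let $S'$ have rate $R$ and put $\varepsilon'=\|S'H\|_\infty$. Then $\ln_+(|H|/\varepsilon')\le-\ln|S'|$ almost everywhere on the circle. By Jensen's inequality for analytic functions, the mean of the right side is at most $-\ln S'(0)=R$. Hence $\varepsilon'\ge\varepsilon$, proving (a).

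For (b), we have $H(b)S(b)\le\varepsilon$. The Poisson kernel at $b$ is at most $\frac{1+b}{1-b}$, so $-\ln S(b)\le R\frac{1+b}{1-b}$.

For (c), $|H|\le1$ implies $\ln_+(|H|/\varepsilon^\theta)\le\theta\ln_+(|H|/\varepsilon)$. Integrating gives the claim. ∎

### Proof of Proposition 1

For $0<a<1$, define

$$S_a(z)=\frac{a(1-z)}{1-az}.$$

It maps the unit disc onto the disc with diameter $[0,2a/(1+a)]$, so it has rate $\ln(1/a)$.

(a) Take $b=e^{-u}$ in Lemma 1(b). Convexity gives $H(b)\ge e^{-u\tau}$, and $\frac{1+b}{1-b}\le1+2/u$. Choose $u=\sqrt{2R/\tau}$.

(b) The lower bound is Lemma 1(b) with $b=0$. For the upper bound, use $S=S_a^r$ with $a=e^{-R/r}$. Each of the $r$ factors of $SH$ equals

$$
S_a(z)\frac{1-\gamma}{1-\gamma z}=\frac r\tau\cdot\frac a{1-az}\cdot S_\gamma(z). \tag{8}
$$

Its modulus is at most $r^2/(\tau R)$, since $a/(1-a)\le r/R$.

(c) Put $b=e^{-R}$, so that $X=bH(b)$. The first inequality follows from Lemma 1(b), because $R\frac{1+b}{1-b}\le R+2$.

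A non-increasing kernel is a mixture of windows. That is, $H=\sum_m\pi_mU_m$ with $U_m(z)=\frac{1-z^m}{m(1-z)}$ and probability weights $\pi_m$ satisfying $\sum_mm\pi_m=2\tau+1$. With $x=m(1-b)$,

$$
U_m(b)\ge\frac{1-e^{-x}}x\ge\frac1{1+x}.
$$

Jensen's inequality and $1-b\le R$ give the stated bound on $X$.

Finally, let $a=e^{-R_{1/2}}=2b/(1+b)$. Then $a\le2b$ and $a/(1-a)=2b/(1-b)$, so

$$
\|S_aU_m\|_\infty\le\min\Big\{2a,\frac{2a}{m(1-a)}\Big\}\le4b\min\{1,1/x\}\le8b\,U_m(b).
$$

Average over $m$ and apply Lemma 1(a). ∎

### Proof of the upper bounds in Theorem 1

We have $\sigma_tw_t^*=(Hc)_t$. On an eigenspace of $B$ with eigenvalue $\lambda\in[\beta^2,1]$, the recursion (3) reads $y=(1-\lambda)\Pi y+\lambda Hc$. Solving it as an identity of power series gives

$$
y=\frac{1}{\xi+(1-\xi)W^2}\,Hc,\qquad \xi=\frac{\lambda-\beta^2}{\lambda(1-\beta^2)}\in[0,1].
$$

Therefore $Hc-\Gamma y=D(S)Hc$, where

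$$
D(\zeta)=1-\frac{4v}{(1+v)^2\,(\xi+(1-\xi)v^2)},\qquad v=\theta+(1-\theta)\frac{1+\zeta}{1-\zeta}.
$$

For $|\zeta|<1$ we have $\operatorname{Re}v>\theta$, and

$$
\operatorname{Re}\Big(\frac\xi v+(1-\xi)v\Big)\ge\frac{\operatorname{Re}v}{\max\{1,|v|^2\}}\ge\frac\theta{|1+v|^2}.
$$

Thus $D$ is analytic in the disc and bounded by $1+4/\theta$. At $\zeta=0$ we have $v=1$ and $D=0$. The Schwarz lemma now gives, for every eigenvalue,

$$
|D(\zeta)|\le(1+4/\theta)\,|\zeta|. \tag{9}
$$

Put $K_0=C(1+4/\theta)\|SH\|_\infty$. Applying (2) on each eigenspace and summing squares gives $\|Hc-\Gamma y\|_T\le K_0$ for every $T$. Since $\sigma_t^{-2}$ is non-increasing, summation by parts yields

$$
\|w-w^*\|_T^2\le\frac{K_0^2}T\sum_{t\le T}\sigma_t^{-2}\longrightarrow K_0^2 .
$$

Choosing $S$ by Lemma 1(a) proves the upper bound in (6). For (7), take $\theta=1/(1+\ln(1/\varepsilon))$. Lemma 1(c) gives $\varepsilon_h(R_\theta)\le\varepsilon^{1-\theta}\le e\varepsilon$. ∎

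### A volume lemma

All our lower bounds use the next lemma. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$, with the other parameters fixed.

**Lemma 2.** Fix $\rho\in(0,1)$, integers $J,Q,T$, and vectors $b_1,\dots,b_T\in\mathbb R^J\subset\mathbb R^d$. Let $V$ be a Haar-distributed $d\times d$ orthogonal matrix, and put

$$G=\sqrt{1-\rho^2}\,(I-\rho V)^{-1}V.$$

Suppose that a randomized algorithm adaptively requests at most $Q$ products with $V$ and at most $Q$ products with $V^\top$. Then its outputs $w_1,\dots,w_T$ satisfy

$$
\sum_t\|w_t-Gb_t\|^2\ge J\Big(\rho^{2Q}\det\sum_tb_tb_t^\top\Big)^{1/J}-o_P(1),
$$

where the determinant is taken in $\mathbb R^J$. Moreover, $\|Gb\|=\|b\|+o_P(1)$ for each fixed $b\in\mathbb R^J$.

*Proof.* At any stage, let $Y$ be the subspace on which $V$ is known. It is spanned by the arguments of products with $V$ and the results of products with $V^\top$. The history, including the random seed, is unchanged if $V$ is multiplied on the right by an orthogonal map that fixes $Y$ pointwise. Hence, given the history, $V$ is a Haar isometry from $Y^\perp$ onto $(VY)^\perp$.

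Each informative product therefore reveals a uniform unit vector in a subspace of bounded codimension. Call this vector *fresh*. Its projection on any previously determined subspace of bounded dimension has mean square $O(1/d)$.

We maintain $d\times J$ matrices $U$ and $Z$, determined by the history, such that after $m$ products with $V$,

$$
Gb=Ub+GZb\ \ (b\in\mathbb R^J),\qquad \|P_YZ\|=o_P(1),\qquad \det Z^\top Z\ge\rho^{2m}-o_P(1), \tag{10}
$$

and $\|Z\|\le2^m$. Here $P_Y$ is the orthogonal projector onto $Y$. Initially $U=0$ and $Z$ is the inclusion of $\mathbb R^J$.

An informative product with $V^\top$ adds a fresh vector to $Y$. We keep $U$ and $Z$, and (10) persists.

An informative product with $V$ adds a chosen unit vector $q\perp Y$ to $Y$ and reveals the fresh vector $f=Vq$. Since $Gq=\sqrt{1-\rho^2}\,f+\rho Gf$, the identity in (10) is preserved by

$$
U'=U+\sqrt{1-\rho^2}\,fq^\top Z,\qquad Z'=(I-qq^\top+\rho fq^\top)Z .
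$$

The vector $f$ is asymptotically orthogonal to $Y$, to $q$, and to the columns of $Z$. With $Y'=Y+\operatorname{span}(q)$, it follows that $P_{Y'}Z'=P_YZ+o_P(1)$ and

$$
Z'^\top Z'=Z^\top\big(I-(1-\rho^2)qq^\top\big)Z+o_P(1).
$$

The main term has determinant $\det(Z^\top Z)\big(1-(1-\rho^2)\|P_{\operatorname{ran}Z}\,q\|^2\big)\ge\rho^2\det Z^\top Z$. This proves (10).

At termination, fix $t$ and put $x=Zb_t$. Choose a unit vector $u$ whose span contains $w_t-Ub_t$. Now reveal $Vx,V^2x,\dots$ in turn. We claim that, for each fixed $j\ge1$, the vector $V^jx$ is asymptotically orthogonal to $Y+\operatorname{span}(u,x,\dots,V^{j-1}x)$.

Indeed, $V^{j-1}x$ is asymptotically orthogonal to the subspace on which $V$ is known at that moment. This follows from (10) for $j=1$ and from the induction hypothesis otherwise. So $V^jx$ is a bounded multiple of a fresh vector plus $o_P(1)$, which proves the claim.

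The series $Gx=\sqrt{1-\rho^2}\sum_{j\ge1}\rho^{j-1}V^jx$ converges uniformly in $d$. Consequently, $\|Gx\|=\|x\|+o_P(1)$ and $u^\top Gx=o_P(1)$. With no queries, the first identity is the last assertion of the lemma. In general,

$$
\|w_t-Gb_t\|^2\ge\|Gx\|^2-(u^\top Gx)^2=\|Zb_t\|^2-o_P(1).
$$

The sum of the main terms is $\operatorname{tr}(Z^\top Z\sum_tb_tb_t^\top)$. Apply the arithmetic-geometric mean inequality to the eigenvalues of this product, and use (10). ∎

### Proof of the lower bound in Theorem 1

Let $\varepsilon=\varepsilon_h(R)<1$. Let $\Omega$ be the set of multiples of $2\pi/T$ in $(0,\pi)$ at which $|H(e^{\mathrm i\omega})|>\varepsilon$, and put $J=2|\Omega|$. Since $H$ is continuous and $H(1)=1$, the ratio $J/T$ is bounded away from zero for large $T$.

Identify $\mathbb R^J$ with $\mathbb C^\Omega$, and define

$$
v_t=|\Omega|^{-1/2}\big(e^{\mathrm i\omega t}\big)_{\omega\in\Omega},\qquad
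b_t=|\Omega|^{-1/2}\big(H(e^{-\mathrm i\omega})e^{\mathrm i\omega t}\big)_{\omega\in\Omega}.
$$

Then $\|v_t\|=1$ and $\|b_t-\sum_ia_i(t)v_i\|\le2(1-\sigma_t)$. By orthogonality of sinusoids, the real matrix $\sum_{t\le T}b_tb_t^\top$ is diagonal, and each value $(T/J)|H(e^{\mathrm i\omega})|^2$ occurs twice.

Fix $C'<C$, let $L_0=(\sqrt L+\sqrt\mu)^2/4$, and take $V,G$ from Lemma 2. Give every agent the loss $\frac12(w-c_t)^\top A(w-c_t)$, where

$$
A=L_0(I-\rho V)^\top(I-\rho V),\qquad c_t=C'Gv_t. \tag{11}
$$

The spectrum of $A$ lies in $[L_0(1-\rho)^2,L_0(1+\rho)^2]=[\mu,L]$. By Lemma 2, the bounds $\|c_t\|\le C$ for $t\le T$ hold with probability tending to one.

With $\bar p=\sum_ip_i$, an evaluation returns

$$
L_0(I-\rho V^\top)\Big[\bar pw-V\Big(\rho\bar pw+C'\sqrt{1-\rho^2}\sum_ip_iv_i\Big)\Big].
$$

This takes one product with $V$ and one with $V^\top$, even if future samples are involved. Lemma 2 with $Q=ET$ therefore gives

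$$
\|w/C'-Gb\|_T^2\ge\varepsilon^2\exp\Big(\frac{2T}J\Big[\frac2T\sum_{\omega\in\Omega}\ln\frac{|H(e^{\mathrm i\omega})|}\varepsilon-R\Big]\Big)-o_P(1).
$$

The expression in square brackets tends to zero as $T\to\infty$, because its first term is a Riemann sum for (1). Also $\|G\|\le\sqrt{(1+\rho)/(1-\rho)}$, so $\|w^*-C'Gb\|_T\to0$ uniformly in $V$ and $d$.

Thus, for any $\varepsilon'<\varepsilon$ and all large $T$, the following event has probability tending to one as $d\to\infty$: the stream is admissible and $\|w-w^*\|_T\ge C'\varepsilon'$. Averaging over $V$ gives a fixed admissible stream on which this inequality holds with probability arbitrarily close to one. Let $C'\uparrow C$ and $\varepsilon'\uparrow\varepsilon$. ∎

### Proof of Theorem 2

The lower bound combines Theorem 1 with Proposition 1(a).

If $r=0$, the zero output has error at most $C$, which is within the stated bound. Otherwise use (3) with $\theta=1/2$, $S=S_a^r$, and $a=e^{-R_{1/2}/r}$. By (8) and $R_{1/2}\ge R/2$, the error is at most

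$$
9C\Big(\frac{2r^2}{\tau R}\Big)^r\le9Ce^{-2r}\le9e^2Ce^{-\sqrt{2\tau R}/e}\le67Ce^{-\sqrt{\tau R}/2}.
$$

For the last claim in Remark 2, put $u=\frac13\min\{1-a,1-\gamma\}$. On $|z|\le1+u$ we still have $|S_a|<1$ and $|S_\gamma|<1$, as is seen by evaluating these Möbius maps at $\pm(1+u)$. Also $|1-az|\ge\frac23(1-a)$ there.

Hence (8) and (9) bound $|D(S)H|$ on this larger disc by $9(3r^2/(\tau R))^r$, for every eigenvalue of $B$. Summing Cauchy's estimates for its coefficients gives

$$
\limsup_t\|w_t-w_t^*\|\le9C(1+1/u)\big(3/(2e^2)\big)^r .
$$

For fixed $R$ we have $1/u=O(\sqrt\tau)$, which proves the claim. ∎

### Proof of Proposition 2

The map $\zeta\mapsto(a-\zeta)/(1-a\zeta)$ preserves the unit disc, so $\|\widetilde\Pi\|_\infty\le1/a$. Moreover,

$$
1-\widetilde\Pi=\frac{1-a^2}{a(1-aS)}\,S,
$$

and the fraction is bounded by $(1+a)/a$. We have $\widetilde\Pi y-\widetilde y=\widetilde\Pi(y-\widetilde y)-(1-\widetilde\Pi)\widetilde y$. Contraction and (2) therefore give

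$$
\|y-\widetilde y\|_T\le\frac\alpha a\|y-\widetilde y\|_T+\frac{\alpha(1+a)}a\|S\widetilde y\|_T .
$$

Rearranging proves the claim. ∎

### Proof of Theorem 3

In (11), all agents have the same losses. A peer-to-peer algorithm can thus be simulated with $NE$ synchronized evaluations per step. Averaging the agents' outputs does not increase their mean squared error. This proves the lower bound.

For the upper bound, give the state space of (4) the squared norm $\|\mathsf w\|^2+\nu^\top P(I-P)^\dagger\nu$, where $\dagger$ denotes the pseudoinverse. Along an eigenvector of $P$ with eigenvalue $p\in(0,1)$, direct expansion gives

$$
(\mathsf w^+)^2+\frac p{1-p}(\nu^+)^2=p\Big(\psi^2+\frac p{1-p}\nu^2\Big).
$$

On the consensus subspace, $\nu=0$ and $\mathsf w^+=\psi$. These identities also hold for differences of two states, since the map $(\psi,\nu)\mapsto(\mathsf w^+,\nu^+)$ is linear. The gradient step contracts by $\frac{\kappa-1}{\kappa+1}$, and $p\le(1+\lambda_2)/2$. Hence $\Phi_t$ is an $\alpha$-contraction under Assumption 1. By substitution, its fixed point is

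$$
\widetilde y_t=\big(\mathbf 1\otimes w_t^*,\ -\eta\nabla\overline f_t(\mathbf 1\otimes w_t^*)\big). \tag{12}
$$

On $\mathcal Q$, this is linear in the weights: $\widetilde y_t=\sum_ia_i(t)\widetilde c_i$, where $\widetilde c_i$ is the fixed point for the losses of time $i$ alone. The $\widetilde c_i$ are bounded by a constant $K_1$ depending only on $C,\mu,L$ and the network. Since $\sigma_t\to1$,

$$\|S\widetilde y\|_T\le K_1\|SH\|_\infty+o(1)$$

uniformly over streams. Apply Proposition 2 with $a=\sqrt\alpha$ and the filter from Lemma 1(a). The final assertion follows from Proposition 1(a) and (b), with $r$ a sufficiently small multiple of $\sqrt\tau$. ∎

### Proof of Theorem 4(a)

We make the minimizer visit well-separated points, and we attach a new linear system to each point.

*The path.* Let $\omega_0=1/(2\tau)$. Regard $u_t(\omega)=\frac C2e^{\mathrm i\omega t}$ as a vector in the real Hilbert space $L^2([0,\omega_0],d\omega/\omega_0;\mathbb C)$, and put $m_t=\sum_ia_i(t)u_i$. Then $m_t$ is within $C(1-\sigma_t)$ of $H(e^{-\mathrm i\omega})u_t$. On $[0,\omega_0]$ we have $|H(e^{-\mathrm i\omega})|\ge1-\tau\omega\ge\frac12$.

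For $n=|t-t'|\ge1$, the mean of $|e^{\mathrm i\omega t}-e^{\mathrm i\omega t'}|^2$ is

$$
2\Big(1-\frac{\sin n\omega_0}{n\omega_0}\Big)\ge2\Big(1-\frac{\sin\omega_0}{\omega_0}\Big)\ge\frac{\omega_0^2}4 .
$$

So the vectors $H(e^{-\mathrm i\omega})u_t$ are at least $C/(16\tau)$ apart. Put $\delta=C/(40\tau)$. There is $t_0$, depending only on the kernel and $\tau$, such that the points $m_t$ with $t\ge t_0$ are more than $2\delta$ apart.

*The losses.* Set $\mu'=(2\mu+L)/3$ and $L'=(\mu+2L)/3$. Construct $\rho'$, $A$, and $G$ as in (11) from these constants. Let $e_{t_0},\dots,e_T$ be the standard basis of $\mathbb R^J$, where $J=T-t_0+1$.

Fix a smooth function $\chi$ equal to one on $(-\infty,\frac14]$ and zero on $[1,\infty)$. For $x\in\operatorname{span}(u_1,\dots,u_T)$ and $y\in\mathbb R^d$, give every agent the loss

$$
\ell_t(x,y)=\frac{\mu'}2\|x-u_t\|^2+\frac12y^\top Ay-b\,\delta^s\sum_{j=t_0}^T\chi\Big(\frac{\|x-m_j\|^2+\|y\|^2}{\delta^2}\Big)\,y^\top AGe_j .
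$$

The summands have disjoint supports, and $\|AG\|$ is bounded by a constant. By rescaling, the $k$-th derivative of the last term is $O(b\delta^{s+1-k})=O(b)$ for $1\le k\le s+1$, uniformly in $\tau,T,d$.

A sufficiently small constant $b>0$ therefore keeps the Hessian spectrum in $[\mu,L]$ and the higher derivatives below $L_*$. It also keeps the minimizer within $C/2$ of $(u_t,0)$. Thus the stream lies in $\mathcal S_s$. We also require $b\delta^s\|G\|\le\delta/2$, which a constant $b$ achieves because $\delta\le C/40$.

*The error.* For $t_0\le t\le T$, the gradient of $\overline F_t$ vanishes at $(m_t,b\delta^sGe_t)$, so this point is $w_t^*$.

Each vector $AGe_j$ can be computed with one product with $V$ and one with $V^\top$. Once these vectors are known, each gradient evaluation needs only one product with $A$. Lemma 2 with $Q=(E+1)T$ shows that the sum of squared errors is at least

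$$b^2\delta^{2s}J(\rho')^{2Q/J}-o_P(1).$$

Letting $d\to\infty$ and then $T\to\infty$ gives $\mathcal E\ge b\delta^s(\rho')^{E+1}$. For the peer-to-peer model, replace $E$ by $NE$. ∎

### Proof of Theorem 4(b)

The lower bound of order $\tau^{-s}$ is part (a). The lower bound of order $\tau^{-r}$ follows from $\mathcal Q\subset\mathcal S_s$, Theorems 1 and 3, and Proposition 1(b).

For the upper bound, let $q=\min\{r,s\}$ and use (5). In the synchronized model, $\Phi_t$ consists of $E$ gradient steps on $\overline F_t$ with step size $\eta$.

Write $w^*(p)$ for the minimizer and $\widetilde y(p)$ for the fixed point associated with a probability vector $p$ of weights. By [1, Lemma 2], $\|w^*(p)\|\le C\sqrt\kappa$ for all such $p$. Every loss therefore has gradient norm at most $2LC\sqrt\kappa$ at $w^*(p)$.

The equation $\sum_ip_i\nabla F_i(w)=0$ has Jacobian at least $\mu I$ in $w$. Implicit differentiation and (12) show that the derivatives of $\widetilde y(p)$ up to order $q$ are bounded with respect to the $\ell^1$ norm on $p$. The bounds do not depend on the stream, its length, or $d$.

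Let $p(t)=(a_i(t))_i$, padded with zeros, and let $\Delta$ be the backward difference in $t$. For $j\le r$, the coefficients of $(1-z)^jH(z)$ have $\ell^1$ norm at most $(2(1-\gamma))^j\le(2r/\tau)^j$. Since $\sigma_t\to1$, we have $\|\Delta^jp(t)\|_1=O(\tau^{-j})$ for $1\le j\le q$ and all large $t$.

For $0\le m\le q$, Newton's formula gives

$$
p(t-m)-p(t)=\sum_{j=1}^q\binom mj(-\Delta)^jp(t).
$$

Substitute this into the Taylor expansion of $\widetilde y$ at $p(t)$ of order $q-1$. The remainder is $O(\tau^{-q})$, as is every term whose difference orders add up to at least $q$. Each other term is a polynomial in $m$ of degree below $q$, and the $q$-th difference in $m$ annihilates it. Hence $\|\Delta^q\widetilde y_t\|=O(\tau^{-q})$ for all large $t$. The finitely many earlier terms are bounded uniformly over streams.

Choose a constant $a$ with $\alpha<a^q<1$, and let $S=S_a^q$. By (2),

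$$
\|S\widetilde y\|_T\le\Big(\frac a{1-a}\Big)^q\|\Delta^q\widetilde y\|_T=O(\tau^{-q})+o(1)\qquad(T\to\infty).
$$

Proposition 2 completes the proof. ∎

## References

[1] M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, "Distributed optimization with streaming data: A temporal weighting perspective," arXiv:2608.09565, 2026.

[2] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[3] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, 2021; arXiv:2003.02400.

[4] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Trans. Signal Process.*, 2016.

[5] T. Kamijima, N. Marumo, and A. Takeda, "A simple yet highly accurate prediction-correction algorithm for time-varying optimization," arXiv:2504.05798, 2025.

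[6] N. Bastianello, R. Carli, and S. Zampieri, "Internal model-based online optimization," *IEEE Trans. Autom. Control*, 2024.

[7] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512, 2025.

[8] U. Casti and S. Zampieri, "Stochastic models for online optimization," arXiv:2411.19056, 2024.

[9] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, 1980.

[10] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, 2023.

[11] R. Zamir, Y. Kochman, and U. Erez, "Achieving the Gaussian rate-distortion function by prediction," *IEEE Trans. Inf. Theory*, 2008.

[12] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

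[13] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[14] M. Kim, "Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation," arXiv:2606.00703, 2026.

[15] R. G. Brown, *Smoothing, Forecasting and Prediction of Discrete Time Series*. Prentice-Hall, 1963.

[16] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning, Part I: Algorithm development," *IEEE Trans. Signal Process.*, 2019.

[17] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, 2019.

[18] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.
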